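# The Burn-In Cost of Offline Reinforcement Learning Is Set by the Memory of the Behavior Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline reinforcement learning (RL) in discounted Markov decision processes (MDPs) are stated in terms of the occupancy distribution of the data. The sharpest ones assume that transitions are drawn from it independently. Real data come in episodes, and many behavior policies share one occupancy distribution. We ask whether it matters which of them produced the episodes.

Consider $S$ states, effective horizon $H=\frac1{1-\gamma}$, single-policy clipped concentrability coefficient $C^\star_{\mathsf{clipped}}$, and episodes of geometric length with mean $T$. Define the *memory* $\kappa\in[0,1]$ of the behavior policy as the largest squared Hellinger distance between two action distributions that it uses at the same state. We prove that the minimax number of transitions needed for $\varepsilon$-accuracy is

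$$
\frac{H^3SC^\star_{\mathsf{clipped}}}{\varepsilon^2}+\frac{(1+\kappa H)\,T H S C^\star_{\mathsf{clipped}}}{\varepsilon}
$$

up to a logarithmic factor. For $T=H$, episodes of one stationary policy are therefore as good as independent transitions at every accuracy. Pooling two stationary policies can cost a factor of $H$ while leaving the occupancy distribution unchanged.

We also determine the sample complexity of learning from one trajectory of a stationary policy started at the test state. It does not depend on the mixing time.

## 1 Introduction

Offline RL aims to learn a good policy from records of past decisions. Its theory summarizes the records by their occupancy distribution $d^{\mathsf b}$ and measures their quality by how well $d^{\mathsf b}$ covers an optimal policy (Rashidinejad et al., 2021).

For independent transitions, Li et al. (2024) proved that pessimistic value iteration (VI-LCB) needs $\widetilde O(H^3SC^\star_{\mathsf{clipped}}/\varepsilon^2)$ samples. This is optimal at every accuracy, so there is no *burn-in cost*, that is, no initial range of sample sizes in which a worse rate applies. This paper determines when that conclusion extends to trajectories.

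### 1.1 Challenges: repeated visits and hidden memory

- *Repeated visits.* An episode can visit the same state-action pair many times. A pair may have a large expected count and still be absent from most datasets.
- *Hidden memory.* Records often pool several policies, or come from a policy that changes during an episode. Some stationary policy always has the same occupancy distribution, so no concentrability coefficient can detect the difference.

The first issue does not arise in the finite-horizon model of Li et al. (2024). There the kernel is indexed by the step, so every count is binomial.

### 1.2 Inadequacy of prior works

**Reduction to independent samples.** The last transition of an episode of geometric length is a sample from $d^{\mathsf b}$. Keeping only these transitions makes the theory of Li et al. (2024) applicable, but multiplies the sample size by $T$.

**Mixing arguments.** Yan et al. (2023) study a trajectory of a stationary policy. They attain the optimal leading term, but their bounds contain a term of order $t_{\mathsf{mix}}H^2SC^\star/\varepsilon$. For $t_{\mathsf{mix}}\asymp H$, this term dominates whenever $\varepsilon\gg1$.

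**Coverage of the realized data.** Wang et al. (2024) obtain horizon-free bounds for arbitrary trajectories by imposing coverage on the realized dataset. This leaves open when coverage in expectation is realized.

These results leave the following question unanswered.

> *Does the occupancy distribution determine how useful a set of episodes is? If not, what else about the behavior policy matters?*

### 1.3 Main contributions

- We determine the minimax sample complexity for every episode length $T$ and every memory $\kappa$ (Theorems 1 and 2). The algorithm knows neither parameter.
- For $T=H$, the burn-in cost vanishes exactly when $\kappa\lesssim1-\gamma$, up to logarithms. A pool of two stationary policies is already as hard as an arbitrary history-dependent policy.
- For one trajectory started at the test state, we give matching bounds with no mixing assumption (Theorems 3 and 4).

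Table 1 compares the results.

| Data | Behavior policy | Transitions | Source |
|---|---|---|---|
| independent | any | $H^3SC^\star/\varepsilon^2$ | Li et al. (2024) |
| episodes, $T=H$ | any | $H^4SC^\star/\varepsilon^2$ | by reduction to the above |
| episodes, $T=H$ | memory $\kappa$ | $H^3SC^\star(1/\varepsilon^2+\kappa/\varepsilon)$ | **Theorems 1, 2** |
| one trajectory | stationary | $H^3SC^\star/\varepsilon^2+t_{\mathsf{mix}}H^2SC^\star/\varepsilon+\cdots$ | Yan et al. (2023) |
| one trajectory from the test state | stationary | $H^3SC^\star/\varepsilon^2$ | **Theorems 3, 4** |

*Table 1: Sample complexities at constant confidence, up to logarithms, in terms of the unclipped coefficient.*

**The main tool.** Take a stationary behavior policy and $T=H$, and let $p_{\mathsf{hit}}(s)$ be the probability that an episode visits $s$. Lemma 2 shows that along an episode $(s_t)$ of the *optimal* policy,

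$$
\mathbb E\Big[\max_t\frac1{p_{\mathsf{hit}}(s_t)}\Big]\le 2SC^\star_{\mathsf{clipped}} .
$$

Thus coverage of expected counts implies coverage of visit probabilities, with no loss in the horizon. Lemma 3 quantifies how memory weakens this implication.

### 1.4 Notation

Throughout, $\gamma\in[\frac12,1)$ and $H=\frac1{1-\gamma}$. We write $x\lesssim y$ if $x\le cy$ for a numerical constant $c$, and we set $0/0=0$. State-action pairs are denoted by $z=(s,a)$. The squared Hellinger distance is

$$
\mathsf D^2(p,p')=\tfrac12\sum_a\big(\sqrt{p(a)}-\sqrt{p'(a)}\big)^2\in[0,1].
$$

For a sample size $N$ and a failure probability $\delta$, we put $L=\log(2SAN/\delta)$.

## 2 Algorithm and theory: episodic data

### 2.1 Models and assumptions

**Basics.** The MDP has $S$ states, $A$ actions, unknown transition vectors $P_{s,a}$ and known rewards $r(s,a)\in[0,1]$. Let $V^\pi$ be the $\gamma$-discounted value of a policy $\pi$.

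Fix a deterministic optimal policy $\pi^\star$ with value $V^\star$, and a test distribution $\rho$. Let $d^\star$ be the normalized discounted occupancy distribution of $\pi^\star$ started from $\rho$.

**Offline data.** We observe $K$ independent episodes. Each draws a label $\omega$ and, independently, a state $s_0\sim\rho^{\mathsf b}$. Given the history $h_t=(\omega,s_0,a_0,\dots,s_t)$, it draws

$$
a_t\sim\pi^{\mathsf b}(\cdot\mid h_t),\qquad s_{t+1}\sim P_{s_t,a_t}.
$$

It records this transition and then stops with probability $1/T$, independently of everything else. Here $T\ge1$.

Put $\lambda=1-1/T$, and let $N=KT$ be the expected number of transitions. The occupancy distribution is

$$
d^{\mathsf b}(z)=\frac1T\,\mathbb E\big[\text{number of occurrences of }z\text{ in an episode}\big].
$$

The case $T=1$ is the independent model. For $T=H$, $d^{\mathsf b}$ is the usual discounted occupancy distribution. Rollouts of fixed length at least $T\log(K/\delta)$ fit the model, except with probability $\delta$, once they are cut at independent geometric times.

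**Definition 1** (Rashidinejad et al., 2021; Li et al., 2024). The concentrability coefficients, which we assume finite, are

$$
C^\star=\max_z\frac{d^\star(z)}{d^{\mathsf b}(z)},\qquad
C^\star_{\mathsf{clipped}}=\max_z\frac{\min\{d^\star(z),1/S\}}{d^{\mathsf b}(z)} .
$$

**Definition 2** (Memory). The memory of $\pi^{\mathsf b}$ is

$$
\kappa=\sup\big\{\mathsf D^2\big(\pi^{\mathsf b}(\cdot\mid h),\pi^{\mathsf b}(\cdot\mid h')\big):\ h,h'\text{ end in the same state}\big\}.
$$

Stationary policies have $\kappa=0$, and every policy has $\kappa\le1$.

**The stationary policy with the same occupancy.** Let $\bar\pi(a\mid s)=d^{\mathsf b}(s,a)/d^{\mathsf b}(s)$. Where $d^{\mathsf b}(s)=0$, use $\pi^{\mathsf b}(\cdot\mid h)$ for any $h$ ending in $s$. Let $\bar P$ be the state transition matrix of $\bar\pi$. The state marginal of $d^{\mathsf b}$ obeys

$$
d^{\mathsf b}=(1-\lambda)\rho^{\mathsf b}+\lambda\, d^{\mathsf b}\bar P. \tag{1}
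$$

This equation has a unique solution, so $\bar\pi$ has the same occupancy distribution as $\pi^{\mathsf b}$.

**Goal.** The learner knows neither $\pi^{\mathsf b}$ nor $d^{\mathsf b}$. It must output a stationary policy $\widehat\pi$ with $V^\star(\rho)-V^{\widehat\pi}(\rho)\le\varepsilon$.

### 2.2 Algorithm: VI-LCB with median subsampling

The two-fold subsampling of Li et al. (2024) uses half of the data to lower bound the counts in the other half. Their bound relies on binomial tails. We replace it by a median over blocks.

**Algorithm 1.** The input is $K$ episodes and a confidence parameter $\delta$.

1. Let $B=4\lceil8\log(12SA/\delta)\rceil$ and $k=\lfloor K/(2B)\rfloor$. Form $B$ auxiliary blocks and $B$ main blocks of $k$ episodes each.
2. Let $\mathsf{med}(z)$ be the $(B/2)$-th largest count of $z$ among the auxiliary blocks. Set $n(z)=\frac B4\,\mathsf{med}(z)$.
3. Form the empirical vector $\widehat P_z$ from the first $n(z)$ transitions out of $z$ in the main blocks. If $k=0$ or some pair has too few transitions, return any policy.
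4. Put $\bar n=\max\{1,\max_zn(z)\}$ and $\iota=\log\frac{16SA(\bar n+1)}{\delta}$. For a large numerical constant $c_{\mathsf b}$, define
$$
b(z;V)=\max\bigg\{\sqrt{\frac{c_{\mathsf b}\iota\,\mathsf{Var}_{\widehat P_z}(V)}{n(z)}},\ \frac{2c_{\mathsf b}H\iota}{n(z)}\bigg\},
$$
$$
(\mathcal TV)(s)=\max\Big\{0,\ \max_{a:\,n(s,a)>0}\big[r(s,a)+\gamma\widehat P_{s,a}V-b(s,a;V)\big]\Big\}.
$$
5. Apply $\mathcal T$ to the zero vector $\lceil H\log\bar n\rceil$ times to obtain $\widehat V$. Let $\widehat\pi(s)$ attain the inner maximum in $(\mathcal T\widehat V)(s)$, and choose any action at states without data.

Steps 4 and 5 are the VI-LCB of Li et al. (2024) with a slightly simplified penalty.

### 2.3 Performance guarantees

**Theorem 1.** *For every $T\ge1$, every behavior policy and every $\delta\in(0,1)$, with probability at least $1-\delta$ Algorithm 1 satisfies*

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\lesssim
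\sqrt{\frac{H^3SC^\star_{\mathsf{clipped}}L}{N}}+\frac{(1+\kappa H)\,THSC^\star_{\mathsf{clipped}}L}{N}.
$$

The proof is in Section 5. The matching lower bound below is proved in Appendix B.2.

**Theorem 2.** *There is a numerical constant $c>0$ with the following property. Let $T\ge1$, $\kappa\in[0,1]$, $S\ge4$, $C\ge16$ and $0<\varepsilon\le H/1000$, and suppose that*

$$
N\le c\Big(\frac{H^3SC}{\varepsilon^2}+\frac{(1+\kappa H)\,THSC}{\varepsilon}\Big).
$$

*For every algorithm there is an instance with $S$ states, three actions, memory at most $\kappa$ and $C^\star_{\mathsf{clipped}}\le C^\star\le C$ on which*

$$
\mathbb P\big(V^\star(\rho)-V^{\widehat\pi}(\rho)>\varepsilon\big)\ge1/7 .
$$

*The behavior policy is a pool of at most two stationary policies, and the algorithm may see the labels.*

**Implications.** Take $T=H$.

- *The threshold for burn-in.* The sample complexity is $H^3SC^\star_{\mathsf{clipped}}(\varepsilon^{-2}+\kappa\varepsilon^{-1})$ up to a logarithm. It equals the independent rate when $\varepsilon\lesssim1/\kappa$, and so for all $\varepsilon$ when $\kappa\lesssim1-\gamma$. For example, action probabilities may vary with the history by factors of $1\pm\sqrt{1-\gamma}$ at no cost.
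- *No horizon in the number of episodes.* For a stationary behavior policy, accuracy $\varepsilon=\epsilon H$ requires only $\widetilde O(SC^\star_{\mathsf{clipped}}/\epsilon^2)$ episodes.
- *Occupancy does not determine difficulty.* Take $\kappa=1$, $C=16$ and $\varepsilon=H/1000$. On the hard family of Theorem 2, $\Omega(HS)$ episodes of $\pi^{\mathsf b}$ are necessary. On the same MDPs, $\widetilde O(S)$ episodes of $\bar\pi$ suffice. The two policies have the same $\rho^{\mathsf b}$ and the same $d^{\mathsf b}$.

## 3 Algorithm and theory: a single trajectory

Even for $\kappa=0$, Theorem 2 requires on the order of $HSC/\varepsilon$ episodes. The reason is that $\rho$ can be spread over regions that no single episode connects. This obstruction disappears when the data start where the learned policy will start.

### 3.1 Models and assumptions

Let $\rho$ be the point mass at a state $o$. We observe $N$ consecutive transitions of a stationary policy $\pi^{\mathsf b}$ started at $o$.

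In Definition 1, take $d^{\mathsf b}$ to be any stationary distribution of the induced chain. The chain may be periodic or reducible, and it may mix arbitrarily slowly.

### 3.2 Performance guarantees

Cut the trajectory at its returns to $o$. Run Algorithm 1 on the completed excursions with confidence parameter $\delta/(2N)$.

**Theorem 3.** *With probability at least $1-\delta$,*

$$
V^\star(o)-V^{\widehat\pi}(o)\lesssim\sqrt{\frac{H^3SC^\star_{\mathsf{clipped}}L}{\delta N}}+\frac{H^2SC^\star L}{\delta N}.
$$

**Theorem 4.** *There is a numerical constant $c>0$ with the following property. Let $S\ge4$, $16\le C_1\le C_2\le SC_1$, $0<\varepsilon\le H/1000$ and $0<\delta\le1/1000$, and suppose that*

$$
N\le\frac c\delta\Big(\frac{H^3SC_1}{\varepsilon^2}+\frac{H^2SC_2}{\varepsilon}\Big).
$$

*For every algorithm there is an instance with $S$ states, three actions, $C^\star_{\mathsf{clipped}}\le C_1$ and $C^\star\le C_2$ on which $V^\star(o)-V^{\widehat\pi}(o)>\varepsilon$ with probability greater than $\delta$.*

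The proofs are in Section 6 and Appendix B.3.

**Implications.** At constant confidence, $\widetilde O(H^3SC^\star/\varepsilon^2)$ steps suffice for every $\varepsilon\in(0,H]$, as with independent samples. Dependence has two costs, and both are unavoidable. The failure probability enters as $1/\delta$, and the second term involves the unclipped coefficient.

## 4 Related works

**Pessimistic offline RL.** Single-policy concentrability and VI-LCB were studied by Rashidinejad et al. (2021). Chen et al. (2026) give a recent account. The clipped coefficient, the monotone Bernstein operator and two-fold subsampling are taken from Li et al. (2024). Lemma 1 adapts their analysis, including the leave-one-out device of Agarwal et al. (2020). Its quadratic potential is close to an argument of Lee and Oh (2025).

**Dependent data.** Ren et al. (2021) give nearly horizon-free bounds under uniform coverage. Karabag and Topcu (2023) analyze the plug-in method on sample paths, and Kallus and Uehara (2022) treat evaluation under mixing conditions. Peng (2026) replaces mixing times by hitting times for asynchronous Q-learning. We assume no bound on either quantity, and derive the hitting estimates we need from concentrability.

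**Stationary and history-dependent policies.** The equivalence expressed by (1) is classical (Puterman, 1994). Zhang et al. (2022) exploit the concentration of visit counts under stationary policies in online RL. The comparison of means through variance and Hellinger distance in Lemma 3 is standard; see, e.g., Wang et al. (2024). We are not aware of earlier work on how memory affects the sample complexity at a fixed occupancy distribution.

**Markov chain identities.** The local inequality behind Lemma 2 is a discounted form of Kac's return-time identity. Lemma 4 is Tetali's (1999) extension of Foster's theorem to nonreversible chains, and we include a proof for completeness.

## 5 Analysis: episodic data

### 5.1 Preliminary facts

Write $z_s=(s,\pi^\star(s))$ and abbreviate $d=d^{\mathsf b}$. Since $d^\star(s)/d(z_s)\le C^\star_{\mathsf{clipped}}(1+Sd^\star(s))$, we have

$$
W:=\sum_s\frac{d^\star(s)}{d(z_s)}\le\min\{2SC^\star_{\mathsf{clipped}},\,SC^\star\}. \tag{2}
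$$

Let $(s_t^\star)$ be the path of $\pi^\star$ from $\rho$. Let $\zeta$ be an independent time with $\mathbb P(\zeta\ge t)=\gamma^t$. For every $f\ge0$,

$$
\mathbb E\sum_{t\le\zeta}f(s^\star_t)=H\sum_sd^\star(s)f(s). \tag{3}
$$

The first lemma charges the optimal path only once for entering a poorly sampled region. It is proved in Appendix A.1.

**Lemma 1.** *Suppose the counts $n(z)$ are deterministic and the transitions are independent. With probability at least $1-\delta/4$, Steps 4 and 5 of Algorithm 1 satisfy the following for every set $\mathcal G$ of states on which $n(z_s)>0$:*

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\lesssim
\sqrt{H^3\iota\sum_{s\in\mathcal G}\frac{d^\star(s)}{n(z_s)}}+H\,\mathbb P\big(s_t^\star\notin\mathcal G\text{ for some }t\le\zeta\big).
$$

This reduces the problem to a second-moment estimate, as shown in Appendix A.2.

**Proposition 1.** *Give Algorithm 1 a set of $K$ i.i.d. segments, each obtained by running a behavior policy up to a stopping time of mean $T$. Let $Y(z)$ be the count of $z$ in one segment. Suppose that for all $z$,*

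$$
\mathbb E\,Y(z)=Td(z),\qquad\text{and}\qquad \mathbb E\,Y(z)^2\le T\,d(z)^2\Lambda(z)\ \text{ whenever }d(z)>0 .
$$

*Put $N=KT$ and $\Lambda^\star=\mathbb E\max_{t\le\zeta}\Lambda(z_{s_t^\star})$. With probability at least $1-\delta$,*

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\lesssim\sqrt{\frac{H^3WL}{N}}+\frac{H\Lambda^\star L}{N}.
$$

We bound second moments as follows. Suppose that, given the past up to any occurrence of $z$, the expected number of later occurrences is at most $\beta$. Expanding the square gives

$$
\mathbb E\,Y(z)^2\le(1+2\beta)\,\mathbb E\,Y(z). \tag{4}
$$

### 5.2 Proof of Theorem 1

Define

$$
\theta=\min\{\gamma,\lambda\},\qquad G=(I-\theta\bar P)^{-1},\qquad R(s)=\frac{G(s,s)}{d(s)}\in(0,\infty].
$$

For a stationary behavior policy with $T=H$, one has $R(s)=H/p_{\mathsf{hit}}(s)$.

**Step 1: a maximal inequality along the optimal path.**

**Lemma 2.** $\ \mathbb E\max_{t\le\zeta}R(s_t^\star)\le HW$.

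*Proof.* Let $\tau_y$ be the hitting time of $y$ under $\bar P$, with time zero included. The strong Markov property gives $G(x,y)=\mathbb E_x[\theta^{\tau_y}]\,G(y,y)$. Counting only the visits to $s$ from time $\tau_y$ onward yields

$$
G(x,s)\ge\frac{G(x,y)}{G(y,y)}\,G(y,s).
$$

By (1), the row vector $\nu=d(I-\theta\bar P)$ is nonnegative, and $d=\nu G$. Summing the last display against $\nu(x)$ gives $d(s)\ge G(y,s)/R(y)$.

Fix $s$ with $d(s)>0$. Then $R(y)\ge G(y,s)/d(s)$. Since also $G(y,s)\le G(s,s)$,

$$
\big(R(s)-R(y)\big)_+\le\frac{G(s,s)-G(y,s)}{d(s)} .
$$

Average over $y$ and use the identity $G(s,s)=1+\theta\sum_y\bar P(s,y)G(y,s)$. This gives

$$
(1-\theta)R(s)+\theta\sum_y\bar P(s,y)\big(R(s)-R(y)\big)_+\le\frac1{d(s)} .
$$

Now $\bar P(s,\cdot)\ge\bar\pi(a\mid s)P_{s,a}$ and $\bar\pi(a\mid s)\le1$. So we may replace $\bar P(s,\cdot)$ by $P_{s,a}$ if we replace $d(s)$ by $d(s,a)$. Because $(R(s)-R(y))_+\le R(s)$, we may then raise the weight $\theta$ to $\gamma$:

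$$
(1-\gamma)R(s)+\gamma\sum_yP_{s,a}(y)\big(R(s)-R(y)\big)_+\le\frac1{d(s,a)}. \tag{5}
$$

Almost surely $d(z_{s_t^\star})>0$ for all $t$, and

$$
\max_{t\le\zeta}R(s_t^\star)\le R(s^\star_\zeta)+\sum_{t<\zeta}\big(R(s_t^\star)-R(s^\star_{t+1})\big)_+ .
$$

Given $\zeta\ge t$ and $s_t^\star=s$, the expected contribution of time $t$ to the right-hand side is the left-hand side of (5) with $a=\pi^\star(s)$. The lemma follows from (3). ∎

**Step 2: the effect of memory.** Put

$$
\Gamma=T(1-\theta+10\kappa)=\max\{1,T/H\}+10\kappa T .
$$

**Lemma 3.** *Let $z=(s,a)$ with $d(z)>0$, and put $M=1+R(s)d(z)$. From any history, the expected number of occurrences of $z$ in the rest of the episode is at most $2M\Gamma$.*

*Proof.* Define the value and Q-function under $\bar\pi$ of the reward $\mathbb 1_z$:

$$
f(x)=G(x,s)\,\bar\pi(a\mid s),\qquad Q(x,a')=\mathbb 1\{(x,a')=z\}+\theta P_{x,a'}f .
$$

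Then $0\le f\le M-1$, $\ 0\le Q\le M$, and $f(x)=\sum_{a'}\bar\pi(a'\mid x)Q(x,a')$.

Let $\phi(v)=v-v^2/(4M)$. On $[0,M]$ this function is concave, vanishes at zero, and has slope in $[\frac12,1]$. Hence

$$
\phi\big(Q(x,a')\big)\ge\tfrac12\mathbb 1\{(x,a')=z\}+\theta P_{x,a'}\phi(f). \tag{6}
$$

Take a history $h$ ending in $x$, and write $p=\pi^{\mathsf b}(\cdot\mid h)$ and $\bar p=\bar\pi(\cdot\mid x)$. The law $\bar p$ is a mixture of action distributions used at $x$. Convexity therefore gives $\mathsf D^2(p,\bar p)\le\kappa$.

Put $w=Q(x,\cdot)-f(x)$, so that $\mathbb E_{\bar p}w=0$ and $|w|\le M$. We use the identity

$$
p-\bar p=2\sqrt p\,(\sqrt p-\sqrt{\bar p})-(\sqrt p-\sqrt{\bar p})^2 .
$$

Together with the Cauchy–Schwarz inequality, it gives

$$
|\mathbb E_pw|\le2\sqrt{2\kappa\,\mathbb E_pw^2}+2M\kappa\le\frac{\mathbb E_pw^2}{4M}+10M\kappa .
$$

Consequently,

$$
\mathbb E_p\,\phi(Q(x,\cdot))=\phi(f(x))+\phi'(f(x))\,\mathbb E_pw-\frac{\mathbb E_pw^2}{4M}\le\phi(f(x))+10M\kappa. \tag{7}
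$$

Now run $\pi^{\mathsf b}$ from the given history without stopping, and index time from zero. Let $X_t=\phi(f(s_t))\in[0,M]$. Combining (6) and (7),

$$
\tfrac12\,\mathbb P\big((s_t,a_t)=z\big)\le\mathbb EX_t-\lambda\,\mathbb EX_{t+1}+M(\lambda-\theta+10\kappa).
$$

Multiply by $\lambda^t$ and sum. The left-hand side becomes half the expected count. The right-hand side is at most $M+MT(\lambda-\theta+10\kappa)=M\Gamma$. ∎

**Step 3: combining the bounds.** Since $M\Gamma\ge1$, Lemma 3 and (4) allow us to take

$$
\Lambda(s,a)=5\Gamma\Big(\frac1{d(s,a)}+R(s)\Big)
$$

in Proposition 1. Bound the maximum of $1/d(z_{s^\star_t})$ by its sum and apply (3). Bound the maximum of $R(s_t^\star)$ by Lemma 2. This gives $\Lambda^\star\le10\Gamma HW$, and hence

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\lesssim\sqrt{\frac{H^3WL}N}+\frac{H^2WL}N+\frac{(1+\kappa H)THWL}{N}.
$$

The middle term is at most the first unless the first exceeds $H$, in which case the theorem is trivial. Inequality (2) completes the proof. ∎

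## 6 Analysis: a single trajectory

### 6.1 Preliminary facts

Since $C^\star<\infty$, we have $d(o)>0$, so $o$ is recurrent. Every action taken on the optimal path has positive behavior probability, so this path stays in the recurrent class of $o$. Conditioning $d$ on that class can only decrease both coefficients. We may therefore assume that the behavior chain $\bar P$ is irreducible on at most $S$ states.

Let $\mathcal L=I-\bar P$. Let $Z$ act as $\mathcal L^{-1}$ on functions of $d$-mean zero, and as zero on constants. The commute time $\mathsf{com}(x,y)=\mathbb E_x\tau_y+\mathbb E_y\tau_x$ is a metric. We use three standard identities (Aldous and Fill, 2002, Chapter 2).

- An excursion from $o$ has mean length $T=1/d(o)$ and visits $s$ on average $Td(s)$ times.
- Started at $s\ne o$, the chain visits $s$ on average $d(s)\,\mathsf{com}(o,s)$ times before hitting $o$.
- For all $x,y$, we have $d(y)\,\mathbb E_x\tau_y=Z(y,y)-Z(x,y)$.

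**Lemma 4** (Tetali, 1999). $\ \sum_{x,y}d(x)\bar P(x,y)\,\mathsf{com}(x,y)\le2(S-1)$.

*Proof.* Take adjoints in $L^2(d)$. By the third identity, the sum equals

$$
\sum_{x,y}(\bar P+\bar P^*)(y,x)\big(Z(y,y)-Z(x,y)\big)=\operatorname{tr}\big((\mathcal L+\mathcal L^*)Z\big).
$$

On mean-zero functions, $E=(\mathcal L+\mathcal L^*)/2$ is positive definite, and $\mathcal L=E^{1/2}(I+J)E^{1/2}$ with $J$ skew-adjoint. The trace therefore equals $2\operatorname{tr}(I+J)^{-1}$ on a space of dimension at most $S-1$. Finally, $\|(I+J)^{-1}\|\le1$. ∎

### 6.2 Proof of Theorem 3

**Step 1: second moments.** The excursions are i.i.d. By (4) and the first two identities, Proposition 1 applies with

$$
\Lambda(s,a)=\frac1{d(s,a)}+2\,\mathsf{com}(o,s).
$$

Concentrability gives $d^\star(x)P_{z_x}(y)\le C^\star d(x)\bar P(x,y)$. Since $s^\star_0=o$, the triangle inequality, (3) and Lemma 4 yield

$$
\mathbb E\max_{t\le\zeta}\mathsf{com}(o,s_t^\star)\le H\sum_{x,y}d^\star(x)P_{z_x}(y)\,\mathsf{com}(x,y)\le2HSC^\star .
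$$

Hence $\Lambda^\star\le HW+4HSC^\star\le5HSC^\star$.

**Step 2: the number of excursions.** Since $d^\star(o)\ge1/H$, we have $T\le HC^\star$. If $\delta N<2T$, the claimed bound is at least a constant times $H$, and there is nothing to prove.

Otherwise let $K_0=\lfloor\delta N/(2T)\rfloor\ge1$. By Markov's inequality, the first $K_0$ excursions end within $N$ steps with probability at least $1-\delta/2$.

Extend the trajectory indefinitely. For each $K\le N$, apply Proposition 1 to the first $K$ excursions with failure probability $\delta/(2N)$. Since $T\le N$, all logarithmic factors are $O(L)$. By a union bound, the conclusion holds for the random number $K$ of completed excursions. Finally, $K\ge K_0$ implies $KT\ge\delta N/4$, and (2) gives the theorem. ∎

## 7 Discussion

For trajectory data, the absence of a burn-in cost depends on the behavior policy as well as on its occupancy distribution. Inequality (5) explains why stationary policies are special. If the data often take the optimal action out of a state, the successors cannot be much easier to reach than that state. Memory breaks this link, because one group of episodes can cover a region while another covers its exit.

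Three questions remain open.

- Our lower bounds assume $C\ge16$, so they do not address $C^\star_{\mathsf{clipped}}\ll1$.
- The lower bound for the memory term uses the fact that the behavior policy is unknown. Knowing it might remove that term.
- Theorem 3 covers only stationary behavior policies. We do not know its analogue for $\kappa>0$.

## Appendix A. Proof of auxiliary results

### A.1 Proof of Lemma 1

**Step 1: monotonicity and contraction.** This step follows Li et al. (2024, Lemma 1). Write $\widehat\sigma_z(V)$ and $\sigma_z(V)$ for the standard deviations of $V$ under $\widehat P_z$ and $P_z$.

Where the first branch of $b$ is active, $\widehat\sigma_z(V)\ge2H\sqrt{c_{\mathsf b}\iota/n(z)}$. For $V\in[0,H]^S$, this gives $|\partial b/\partial V(y)|\le\widehat P_z(y)/2$, and these derivatives sum to zero. The second branch is constant.

On both branches, the gradient of $\gamma\widehat P_zV-b(z;V)$ is therefore nonnegative and sums to $\gamma$. So $\mathcal T$ is a monotone $\gamma$-contraction of $[0,H]^S$. Its fixed point $V^\infty$ satisfies

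$$
\widehat V\le\mathcal T\widehat V\le V^\infty\le\widehat V+H/\bar n. \tag{8}
$$

**Step 2: leave-one-out decoupling.** Fix $V\in[0,H]^S$ and a pair $z$ with $n=n(z)\ge1$. With probability at least $1-4e^{-\iota}$,

$$
|(\widehat P_z-P_z)V|\lesssim\sigma_z(V)\sqrt{\frac\iota n}+\frac{H\iota}n,\qquad
|\widehat\sigma_z(V)-\sigma_z(V)|\lesssim H\sqrt{\frac\iota n}. \tag{9}
$$

These are Bernstein's inequality and Theorem 10 of Maurer and Pontil (2009). Both are trivial for $n=1$.

For $u\in[0,H]$, let $V^{s,u}$ be the fixed point of the map that equals $u$ at $s$ and agrees with $\mathcal T$ elsewhere. It is independent of the samples out of $s$. Contraction gives $\|V^{s,u}-V^{s,u'}\|_\infty\le|u-u'|$, and $V^\infty=V^{s,V^\infty(s)}$.

Apply (9) to $V^{s,u}$ for every sampled pair $(s,a)$ and every $u\in\{0,H/\bar n,\dots,H\}$. The total failure probability is at most $\delta/4$. By (8), for each $s$ the vector $\widehat V$ is within $2H/\bar n$ of one of these vectors. Standard deviations are 1-Lipschitz in the supremum norm, so (9) also holds for $\widehat V$, with larger absolute constants.

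For $c_{\mathsf b}$ large enough, every sampled pair therefore satisfies

$$
|(\widehat P_z-P_z)\widehat V|\le b(z;\widehat V)\lesssim\sigma_z(\widehat V)\sqrt{\frac{\iota}{n(z)}}+\frac{H\iota}{n(z)}. \tag{10}
$$

**Step 3: pessimism.** By (8) and (10),

$$
\widehat V(s)\le r(s,\widehat\pi(s))+\gamma P_{s,\widehat\pi(s)}\widehat V
$$

at every state. Iterating gives $\widehat V\le V^{\widehat\pi}$. The same two displays show that for $s\in\mathcal G$,

$$
\widehat V(s)\ge r(z_s)+\gamma P_{z_s}\widehat V-3b(z_s;\widehat V).
$$

**Step 4: stopping at the exit from $\mathcal G$.** Let $0<\xi\le1/(2H)$ and $\psi(v)=v-\xi v^2$. On $[0,H]$, $\psi$ is concave with slope in $[1-2\xi H,1]$. Also $\psi(P_z\widehat V)=P_z\psi(\widehat V)+\xi\sigma_z(\widehat V)^2$. For $s\in\mathcal G$, it follows that

$$
\psi(\widehat V(s))\ge r(z_s)-2\xi H+\gamma P_{z_s}\psi(\widehat V)+\gamma\xi\,\sigma_{z_s}(\widehat V)^2-3b(z_s;\widehat V).
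$$

By (10) and $H\le1/\xi$, we have $3b\le\xi\sigma^2/2+c\iota/(\xi n)$ for a numerical constant $c$. Since $\gamma\ge\frac12$, the function $U=V^\star-\psi(\widehat V)\in[0,H]^S$ satisfies

$$
U(s)\le2\xi H+\frac{c\iota}{\xi\, n(z_s)}+\gamma P_{z_s}U,\qquad s\in\mathcal G .
$$

Iterate this along the optimal path until its exit time $\tau$ from $\mathcal G$. With $w=\sum_{s\in\mathcal G}d^\star(s)/n(z_s)$, we obtain

$$
V^\star(\rho)-V^{\widehat\pi}(\rho)\le U(\rho)\le2\xi H^2+\frac{cH\iota w}{\xi}+H\,\mathbb E\gamma^\tau .
$$

Here $\mathbb E\gamma^\tau=\mathbb P(\tau\le\zeta)$. If $4H\iota w\le1$, take $\xi=\sqrt{\iota w/H}$, or let $\xi\to0$ when $w=0$. Otherwise the lemma is trivial. ∎

### A.2 Proof of Proposition 1

Since $\mathbb EY^2\ge(\mathbb EY)^2$, we have $\Lambda\ge T$. The claim is therefore trivial if $K<2B$. Assume $K\ge2B$, so that $k\ge K/(4B)$.

Let $\bar Y(z)$ be the count of $z$ in one block, and let $y(z)$ be the largest integer with $\mathbb P(\bar Y(z)\ge y(z))\ge3/8$. Call $z$ *reliable* if $d(z)>0$ and $\Lambda(z)\le kT/16$. For a reliable pair, Chebyshev's inequality gives

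$$
\mathbb P\big(\bar Y(z)\ge kTd(z)/2\big)\ge3/4 .
$$

By Hoeffding's inequality, each of the following fails with probability at most $e^{-B/32}$:

- $\mathsf{med}(z)\le y(z)$;
- at least $B/4$ main blocks contain $y(z)$ or more occurrences of $z$;
- $\mathsf{med}(z)\ge kTd(z)/2$, if $z$ is reliable.

With probability at least $1-\delta/4$, all three hold for every pair. Then the main blocks contain at least $n(z)$ transitions from each $z$, and $n(z)\ge Nd(z)/32$ for every reliable $z$.

Each $n(z)$ is at most half the total auxiliary length. Markov's inequality thus gives $\bar n\le N/\delta$, and hence $\iota\lesssim L$, with probability at least $1-\delta/4$.

Generate the main blocks by reading the $i$-th transition out of $z$ from an array of independent draws from $P_z$. These arrays are independent of the auxiliary blocks. Given the auxiliary blocks, the counts $n(z)$ are fixed, so Lemma 1 applies to the first $n(z)$ entries of each array. On the event above, these are exactly the transitions that the algorithm uses.

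Take $\mathcal G=\{s:z_s\text{ is reliable}\}$. The sum in Lemma 1 is at most $32W/N$. By Markov's inequality, the exit probability is at most $16\Lambda^\star/(kT)\le64B\Lambda^\star/N$. Since $B\lesssim L$, the proposition follows. ∎

## Appendix B. Proof of minimax lower bounds

### B.1 Preliminary facts

Put $m=\lfloor(S-2)/2\rfloor\ge S/5$ and $q=1000\varepsilon/H\le1$. Each family below is indexed by $\sigma\in\{0,1\}^m$. It has *leaves* $1,\dots,m$, and $\sigma_j$ is the correct action at leaf $j$. Unused states are absorbing and never visited. Define

$$
e_j=1-\widehat\pi(\sigma_j\mid j),\qquad e=\frac1m\sum_je_j .
$$

We verify two properties for each family.

- **(a)** The suboptimality is at least $qHe/125$.
- **(b)** Flipping one $\sigma_j$ changes the law of the data by at most $1/2$ in total variation.

These suffice, by Assouad's argument. Property (b) implies that the expectations of $e_j$ under two instances differing only at $j$ sum to at least $1/2$. So $\mathbb Ee\ge1/4$ for some $\sigma$, and then $\mathbb P(e>1/8)\ge1/7$. On that event, (a) makes the suboptimality exceed $\varepsilon$.

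**The star MDP.** It has a hub $o$ and a trap, both with reward 0, and $m$ leaves with reward 1.

- At the hub, the action *go* moves to a uniform leaf with probability $p$ and otherwise stays. The other actions move to the trap.
- From the trap, every action returns to the hub with one fixed probability and otherwise stays.
- At leaf $j$, action $\sigma_j$ returns to the hub with probability $\eta$. The other actions do so with probability $\eta'>\eta$. Otherwise the state stays at $j$.

We always take $p,\eta\le1/H$. The policy playing *go* and $\sigma_j$ is optimal, and the Bellman equations give

$$
D:=V^\star(j)-V^\star(o)=\frac1{1-\gamma+\gamma\eta+\gamma p}\ge\frac H3 .
$$

Let $\Delta=V^\star-V^{\widehat\pi}$. Then $\Delta(j)\ge e_j\gamma(\eta'-\eta)D+\gamma(1-\eta')\Delta(j)$. We use two kinds of leaves, and write $\bar\eta$ for the return probability under the behavior policy.

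*Noisy leaves.* Take $\eta=1/(2H)$ and $\eta'=(1+q)\eta$. The behavior policy plays actions 0 and 1 with equal probability. Then $\Delta(j)\ge qHe_j/24$. Flipping $\sigma_j$ costs at most $(q\eta)^2/(\eta/2)=q^2/H$ in Kullback–Leibler (KL) divergence per visit to $j$.

*Hidden leaves.* Take $\eta'=1$, and let the behavior policy play $\sigma_j$. Then $\Delta(j)\ge He_j/12$. By coupling, flipping $\sigma_j$ changes the law of the data by at most the probability that $j$ is visited.

### B.2 Proof of Theorem 2

It suffices to treat the three terms separately. In the first two families, the behavior policy is stationary and always plays *go*.

**The term $H^3SC/\varepsilon^2$.** Use noisy leaves with $p=8\bar\eta/C$. Let $\rho$ be uniform on the leaves, so that (a) holds.

Let $\rho^{\mathsf b}$ be the stationary law of the behavior chain on the hub and leaves. It does not depend on $\sigma$, and it is the state marginal of $d^{\mathsf b}$ for every $T$. It gives the leaves total mass $8/(C+8)\in[4/C,8/C]$. Since $d^\star(j)\le1/m$, we get $C^\star\le C$.

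By the chain rule, one flip costs at most $8Nq^2/(mCH)$ in KL divergence. Pinsker's inequality gives (b) for $N\le mCH/(16q^2)$.

**The term $THSC/\varepsilon$.** Use hidden leaves with $p=\eta=0$. Let $\rho$ give each leaf mass $q/m$, and let $\rho^{\mathsf b}$ give each leaf mass $q/(mC)$. Both put their remaining mass on the hub.

The state marginals are $d^\star=\rho$ and $d^{\mathsf b}=\rho^{\mathsf b}$. So $C^\star\le C$, and (a) holds. A given leaf is visited with probability at most $Kq/(mC)$. Thus (b) holds for $K\le mC/(2q)$.

**The term $\kappa TH^2SC/\varepsilon$.** If $\kappa H<2$ or $\kappa T<2$, this term is at most twice one of the previous two. So put $u=\kappa/2\le\frac12$, and assume $uH\ge1$ and $uT\ge1$. In particular, $\lambda\ge\frac12$.

*Construction of the MDPs.* Each leaf $j$ has a companion state $j'$. There are also an absorbing sink and a goal $g$. The reward is 1 at $g$ and 0 elsewhere.

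- At $j$, action $\sigma_j$ leads to $j'$, and the other actions lead to the sink.
- At $j'$, *wait* stays, *enter* leads to $j$, and *exit* leads to $g$.
- At $g$, *stay* stays, and the other actions restart at a uniform companion state.

Let $\rho$ give each leaf mass $q/m$ and put the rest on $g$. The optimal path from a leaf is $j\to j'\to g$. Hence $d^\star(j),d^\star(j')\le q/(mH)$. Moreover $\Delta(j)\ge\gamma^2He_j$, which gives (a).

*Construction of the dataset.* Each episode starts at a uniform companion state. Its label is $\omega=1$ with probability

$$
p=\frac{3q}{uHC}\le\frac12,
$$

and $\omega=0$ otherwise. Both policies play $\sigma_j$ at $j$, restart from $g$ with probability $u$, and wait at $j'$ with probability $1-u$. With the remaining probability $u$ at $j'$, policy 1 enters and policy 0 exits. The memory is $u\le\kappa$.

*Coverage.* We solve (1) for each policy. Under policy 1, the leaves have total occupancy $\lambda u/(1+\lambda u)\ge u/3$. Under policy 0, the goal has occupancy

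$$
\frac{\lambda u}{1-\lambda+2\lambda u}\in\Big[\frac14,\frac12\Big],
$$

and the companion states share the rest equally. Therefore

$$
d^{\mathsf b}(j,\sigma_j)\ge\frac{pu}{3m}=\frac{q}{mHC},\qquad
d^{\mathsf b}(j',\textit{exit})\ge\frac u{4m},\qquad
d^{\mathsf b}(g,\textit{stay})\ge\frac1{16}.
$$

These bounds give $C^\star\le C$.

*Indistinguishability.* Leaf $j$ is visited only in episodes that have label 1 and start at $j'$. Such an episode occurs with probability at most $Kp/m$. So (b) holds for

$$
K\le\frac{m}{2p}=\frac{m\kappa HC}{12q}.
$$

Substituting $q=1000\varepsilon/H$ and $N=KT$ in the three cases proves the theorem. ∎

**Remark.** For $T=H$ and $\kappa=1$, it is enough to use one Markov policy that departs from stationarity only at time zero. Let it enter with probability $p=3q/(HC)$ at time zero, and exit otherwise. Afterwards it always enters at $j'$, plays $\sigma_j$ at $j$, and stays at $g$. The three occupancies above are then at least $p/(3m)$, $1/(2mH)$ and $1/4$, and the same argument applies.

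### B.3 Proof of Theorem 4

**Construction.** Use the star MDP started at the hub, in two versions.

| Version | Leaves | $p$ | $C$ | $k$ |
|---|---|---|---|---|
| I | noisy | $\bar\eta$ | $C_1$ | $\lfloor mH/(2q^2)\rfloor$ |
| II | hidden, $\eta=C_1/(C_2H)$ | $q/H$ | $C_2$ | $\lfloor mH/(2q)\rfloor$ |

Put $N_0=\lfloor C(k+1)/(1000\delta)\rfloor\ge\lfloor C\rfloor$. The two values of $N_0$ are at least a constant times the two terms in the theorem. It thus suffices to prove failure for $N\le N_0$ in each version.

Let the trap return to the hub with probability $1/N_0$. At the hub, the behavior policy moves to the trap with probability $\alpha=C/(16N_0)\le\frac18$, and otherwise plays *go*.

**Coverage.** Scale the stationary measure so that $(o,\textit{go})$ has mass 1. The hub then has mass at most 2, the trap at most $C/8$, and the leaves $p/\bar\eta\le C/16$. The total mass is at most $C/2$, so $d^{\mathsf b}(o,\textit{go})\ge2/C$.

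In version I, $d^{\mathsf b}(j,\sigma_j)\ge1/(mC_1)$ and $d^\star(j)\le1/m$. Hence $C^\star\le C_1$.

In version II, $d^{\mathsf b}(j,\sigma_j)\ge q/(mC_1)$ and $d^\star(j)\le q/m$. The hub has ratio at most $C_2$ and clipped ratio at most $C_2/S\le C_1$. Both versions therefore meet the coverage constraints.

**Suboptimality.** Moving to the trap only postpones a return to the hub. Hence

$$
V^{\widehat\pi}(o)\le\frac{\vartheta}{m}\sum_jV^{\widehat\pi}(j),\qquad\vartheta=\frac{\gamma p}{1-\gamma+\gamma p},
$$

with equality for $\pi^\star$. We have $\vartheta\ge1/5$ in version I and $\vartheta\ge q/3$ in version II. This gives (a).

**Indistinguishability.** Generate the trajectory from three independent sequences: the coin flips at the hub, the sojourn times in the trap, and the excursions that begin with *go*.

Let $\mathcal E$ be the event that at most $k$ *go* actions precede the first visit to the trap, and that this visit lasts more than $N_0$ steps. It depends only on the first two sequences, whose laws do not involve $\sigma$. Moreover,

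$$
\mathbb P(\mathcal E)\ge\big(1-(1-\alpha)^{k+1}\big)\Big(1-\frac1{N_0}\Big)^{N_0}\ge\frac18\min\{1,\alpha(k+1)\}>7\delta .
$$

Given $\mathcal E$, the data depend on $\sigma$ only through the first $k$ *go* excursions.

In version I, each such excursion visits leaf $j$ on average $1/m$ times. One flip thus costs at most $kq^2/(mH)\le\frac12$ in KL divergence. In version II, leaf $j$ is visited with probability at most $kp/m\le\frac12$.

So (b) holds for the conditional laws given $\mathcal E$. For some $\sigma$, the algorithm fails with probability at least $\mathbb P(\mathcal E)/7>\delta$. ∎
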